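\documentclass{article}
\usepackage[a4paper, total={6.5in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{How quickly can a liar reunite a polarised population?\\ Time-optimal consensus control under smooth bounded confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a liar who may show a different opinion to every member of a bounded confidence population, at no cost, and who wants consensus at a goal opinion as soon as possible. We assume that the interaction kernel is continuously differentiable and vanishes like a power $p\geq2$ at the confidence radius. The population starts in mutually isolated camps, each holding at least a fixed fraction of the $N$ agents, and the camps and the goal lie away from the ends of the opinion interval. We give an explicit formula for the leading term of the minimal time, with error $O(N^{1-1/p})$. For $p=2$ the error is $O(1)$ for all goals but at most one. The strategy attaining the formula spaces the camps exactly one confidence radius apart and then applies a small nudge, after which the whole chain collapses unaided. The matching lower bound comes from a conservation law for the uncontrolled dynamics, given by an isotonic regression. We also show that greedy lying can be slower by an unbounded factor, and we extend the formula to initial data with finitely many distinct opinions and to a liar who can address only a limited number of people at once.
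\end{abstract}

\section{Introduction}

In bounded confidence models of opinion formation \cite{HK}, people listen only to those whose opinions lie within a radius $R$ of their own. Left alone, such a population settles into camps that no longer hear one another \cite{BHT,MT}. Consensus control asks how an intervention can bring everyone to a chosen opinion $x_d$ instead. Glendinning, Gomes and Wolfram \cite{GGW} recently proposed that the intervention should come from one member of the population, a liar, who presents a separate apparent opinion to each listener. They compute the lies by optimising over a short receding horizon.

Two very different speeds appear in their model. One liar among $N$ agents moves each opinion at a speed of order $1/N$, whereas large camps that can hear each other move at a speed of order one. Moreover, since the lies are private, the liar can arrange all the camps independently. This suggests a question that short-horizon optimisation cannot answer: how much of the work can a far-sighted liar pass on to the population, and what is the least time in which consensus can then be reached?

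We answer this for continuously differentiable kernels that vanish like $(R-r)^p$, $p\geq2$, at the confidence radius. Suppose that the camps have opinions $a_1<\dots<a_K$, at least $R$ apart, and hold fractions $m_1,\dots,m_K$ of the population, bounded away from zero. Suppose also that the camps and the goal are at least $R$ from the ends of the opinion interval. If $c/N$ is the greatest speed that a lie can produce, then the minimal time is
\begin{equation}\label{eq:intro}
\frac{N}{c}\,\max_{1\leq k\leq K}\Big|a_k-x_d-R\Big(k-\sum_{l=1}^K l\,m_l\Big)\Big|+O(N^{1-1/p}).
\end{equation}
The leading term is the time needed to place the camps in a chain with spacing $R$ and mean $x_d$. The population does the rest, however long the chain is and however unequal its camps are.

Section \ref{sec:earlier} reviews related work, and Section \ref{sec:model} states the model and the main theorem. We prove the lower bound in Section \ref{sec:lower} and construct the strategy in Section \ref{sec:upper}. Section \ref{sec:compare} quantifies what the liar loses by acting greedily or by merging camps early. Section \ref{sec:ext} treats unpolarised initial data and sparse control, and Section \ref{sec:conclusion} lists some open questions.

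\section{Consensus control under bounded confidence}\label{sec:earlier}

One established way to steer a bounded confidence population is through agents whose public opinion can be chosen. In discrete time, Hegselmann et al.\ \cite{campaign} use such an agent to maximise the number of voters convinced by a deadline. Kurz \cite{Kurz} bounds the worst-case order of the time that strategic agents need to freeze the system, not necessarily at consensus. In continuous time, leaders that enforce consensus are constructed in \cite{WCB,DMJ,PP}. A second approach acts on opinions directly \cite{AHP}, and a third acts on the network \cite{NGW}. A recent survey is \cite{EGN}.

For the liar, \cite[Proposition 5.1]{GGW} gives a sufficient condition on the penalty for lying under which the instantaneous control produces consensus, with a sharp cut-off kernel. The smoothed kernel is investigated numerically there. To our knowledge, the leading term of the minimal consensus time for a general arrangement of camps has not been identified, either for the liar or for small controls acting directly on opinions.

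Several of our tools have precedents. The monotonicity of ordered partial sums of opinions is standard \cite{BHT}. Subtracting a fixed length per particle is the usual change of variables for hard rods. Projection onto monotone vectors is isotonic regression \cite{RWD}, and it also describes sticky particles, both without \cite{NS} and with \cite{Galtung} alignment. Running a flow backwards is a classical way of exploring a basin of attraction \cite{GTV}. We have not seen the conservation law of Proposition \ref{prop:conservation} or the collapse of Proposition \ref{prop:chain} in the literature. The latter contrasts with the discrete-time model, in which a long chain with spacing $R$ breaks into small groups \cite{HW}. It also differs from the non-uniqueness at distance $R$ caused by a discontinuous kernel \cite{PR}, since our solutions are unique.

\section{Microscopic model and minimal time}\label{sec:model}

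Let $n=N-1$ truth-tellers have opinions $x_i\in\I=[-1,1]$, and let $y_i(t)\in\I$ be the opinion that the liar shows to agent $i$. We allow all measurable $y_i$. Given an interaction kernel $P$, write $\phi(r)=P(|r|)r$. The dynamics are
\begin{equation}\label{eq:model}
\dot x_i=\frac1n\sum_{j=1}^n\phi(x_j-x_i)+u_i,\qquad u_i=\rho\,\phi(y_i-x_i),\qquad i=1,\dots,n,
\end{equation}
where $\rho>0$ is the weight of the liar. They leave $\I^n$ invariant. The microscopic model of \cite{GGW} is the case $\rho=1/n$, except that times there are ours multiplied by $N/n$.

Throughout, $0<R<1$ and $\phi\in C^1(\mathbb R)$ is odd, vanishes outside $(-R,R)$, and satisfies
\begin{equation}\label{eq:kernel}
b_1r(R-r)^p\leq\phi(r)\leq b_2r(R-r)^p,\qquad 0\leq r\leq R,
\end{equation}
for some $b_1,b_2>0$ and $p\geq2$. For example, let $P$ fall from $1$ to $0$ across an interval $[r_1,R]$, as in \cite[Section 5.2]{GGW}. Cubic $C^1$ interpolation gives $p=2$, and quintic $C^2$ interpolation gives $p=3$. Note that $\phi'(0)>0$ and $\phi'(R)=0$. We set
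$$L=\max|\phi'|,\qquad c=\max\phi=\phi(r_*),\qquad \eps=\rho c,\qquad \J=[-1+R,1-R],$$
where $0<r_*<R$, and we assume $\eps\leq1$. Every lie gives $|u_i|\leq\eps$. Conversely, while $|x_i|\leq1-r_*$, the liar can produce any measurable $u_i$ with $|u_i|\leq\eps$, by using a measurable right inverse of $\phi:[-r_*,r_*]\to[-c,c]$.

The \emph{minimal time} $T^*$ is the infimum of those $T$ for which some choice of lies gives $x_i(T)=x_d$ for all $i$. From then on, telling the truth maintains consensus.

A state is \emph{polarised} if the agents form camps $G_1,\dots,G_K$ with opinions $a_1,\dots,a_K$ satisfying $a_{k+1}-a_k\geq R$. Since $\phi$ is odd,
\begin{equation}\label{eq:dissipation}
\frac{d}{dt}\frac1n\sum_ix_i^2=-\frac1{n^2}\sum_{i,j}(x_j-x_i)\phi(x_j-x_i)+\frac2n\sum_ix_iu_i,
\end{equation}
so the polarised states are exactly the equilibria of the uncontrolled system. We define the masses, centred ranks and \emph{reduced opinions} of the camps by
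\begin{equation}\label{eq:reduced}
m_k=\frac{|G_k|}{n},\qquad q_k=k-\sum_ll\,m_l,\qquad \xi^0_k=a_k-Rq_k.
\end{equation}
Then $a_1\leq\xi^0_1\leq\dots\leq\xi^0_K\leq a_K$. Finally, let
$$E=\xi^0_K-\xi^0_1,\qquad w=\frac{\xi^0_1+\xi^0_K}{2},\qquad V=\max_k|\xi^0_k-x_d|=\frac E2+|w-x_d|\leq2.$$
We fix a lower bound $\mu>0$ for the masses, so that $K\leq1/\mu$. Unless we say otherwise, constants are positive and depend only on $\phi$ and $\mu$, and $C$ may change from line to line.

\begin{theorem}\label{thm:main}
Let the initial state be polarised, with $m_k\geq\mu$ and $a_k\in\J$ for all $k$, and let $x_d\in\J$.
\begin{enumerate}
\item[(a)] We have
$$\frac V\eps-C\leq T^*\leq\frac V\eps+C\eps^{-(1-1/p)}.$$
\item[(b)] If $x_d\neq w$, then $T^*\leq V/\eps+C'\eps^{-(p-2)/(p-1)}$, where $C'$ also depends on $|x_d-w|$.
\item[(c)] If $K\geq2$ and $V=0$, then $T^*\geq C^{-1}\eps^{-(1-1/p)}$.
\end{enumerate}
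\end{theorem}

Taking $\rho=1/n$ in (a) gives (\ref{eq:intro}). For $p=2$ and $x_d\neq w$, part (b) improves this to $NV/c+O(1)$. Part (c) shows that the exponent in (a) cannot be lowered in general. The lower bounds hold for all lies, and hence also for the lies selected by any regularisation.

\section{Lower bound}\label{sec:lower}

The liar may treat members of one camp differently, so we must work with all $n$ opinions. In this section $G_1,\dots,G_K$ is any ordered partition of the agents with $m_k\geq\mu$, and $m_k,q_k$ are as in (\ref{eq:reduced}). Let $X_k(t)$ be the mean opinion of $G_k$, and define the \emph{overlap}
$$d(t)=\max\{x_i(t)-x_j(t):\ i\in G_k,\ j\in G_l,\ k\leq l\}\geq0.$$
It vanishes when each group is unanimous and the groups are in order. Every agent is within $d$ of the mean of their group.

\subsection{A conservation law}

Let $\Pi z$ be the minimiser of $\sum_km_k(\xi_k-z_k)^2$ over non-decreasing vectors $\xi\in\mathbb R^K$. A \emph{block} is a maximal interval of indices on which $\Pi z$ is constant. We recall some elementary properties.

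\begin{lemma}\label{lem:iso}
Let $\xi=\Pi z$.
\begin{enumerate}
\item[(i)] On each block, $\xi$ equals the weighted mean of $z$ over that block.
\item[(ii)] If $\xi_k<\xi_{k+1}$, then $z_k\leq\xi_k<\xi_{k+1}\leq z_{k+1}$.
\item[(iii)] For every $k$, we have $\sum_{l\geq k}m_lz_l\leq\sum_{l\geq k}m_l\xi_l$.
\item[(iv)] If $z(t)$ is Lipschitz, then so is $\xi(t)$, and for almost every $t$ the derivative $\dot\xi_k$ is the weighted mean of $\dot z$ over the block containing $k$. In particular, $\|\Pi z-\Pi z'\|_\infty\leq\|z-z'\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first three statements are first-order optimality conditions. For (i), shift a block slightly in either direction. For (ii), raise $\xi_k$ or lower $\xi_{k+1}$. For (iii), raise $\xi_k,\dots,\xi_K$ together.

A projection onto a closed convex set is Lipschitz, so $\xi(t)$ is Lipschitz. There are finitely many possible systems of blocks. On the measurable set of times at which a given system occurs, $\xi(t)$ agrees with the corresponding block means of $z(t)$. Lipschitz functions that agree on a set have equal derivatives almost everywhere on it, which gives the formula in (iv). Applying it along the segment from $z$ to $z'$ gives the last claim.
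\end{proof}

\begin{proposition}\label{prop:conservation}
Suppose that $d(t)\leq\bar d$ on a time interval, and let $S=R+2\bar d$. For almost every $t$ in this interval, the derivative of the $k$th entry of $\Pi(X(t)-Sq)$ equals the average of $u_i(t)$ over all agents whose groups lie in the block containing $k$.
\end{proposition}

\begin{proof}
If a block ends at $k<K$, then $X_{k+1}-X_k>S$ by Lemma \ref{lem:iso}(ii). By the definition of $d$, all opinions in $G_1\cup\dots\cup G_k$ are at most $X_k+\bar d$, and all the others are at least $X_{k+1}-\bar d$. Agents in different blocks are therefore more than $R$ apart and do not interact. When we sum (\ref{eq:model}) over a block, the interactions inside it cancel in pairs. Lemma \ref{lem:iso}(iv) completes the proof.
\end{proof}

\begin{remark}
Without a liar, ordered unanimous groups remain ordered and unanimous. Hence
$$\xi(X):=\Pi(X-Rq)$$
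is exactly conserved by the uncontrolled dynamics. At a polarised state partitioned into its camps, it equals $\xi^0$. At consensus, $X-Rq$ is decreasing, so there is a single block and every entry of $\xi(X)$ equals the consensus opinion. The liar alone must move $\xi$ from the first value to the second.
\end{remark}

\subsection{Cohesion of the camps}

To use Proposition \ref{prop:conservation}, we must show that the liar cannot split a camp, even with the help of the other camps and over a time of order $1/\eps$.

\begin{proposition}\label{prop:cohesion}
Let $x(t)\in\I^n$ solve (\ref{eq:model}) on $[0,T]$, with $|u_i|\leq\bar u$ and
\begin{equation}\label{eq:budget}
\int_0^T\frac1n\sum_i|u_i|\,dt\leq3.
\end{equation}
Then $d(t)\leq C(d(0)+\bar u)$ on $[0,T]$. Moreover, there are constants $h_0,\lambda$ such that $d(t)\leq Ce^{-\lambda t}d(0)$ whenever $\bar u=0$ and $d(0)\leq h_0$.
\end{proposition}

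\begin{proof}
Let $\lambda=\mu\phi'(0)/4$. Choose $0<h<R/12$ so that
$$\phi'(r)\geq\phi'(0)/2\quad\text{for }|r|\leq6h,\qquad|\phi'(r)|\leq\lambda\quad\text{for }|r|\geq R-6h.$$
We work on an initial time interval on which $d\leq h$. Call a time \emph{busy} if $3h\leq|X_k-X_l|\leq R-3h$ for some $k,l$. At such a time, all distances between members of $G_k$ and members of $G_l$ lie in $[h,R-h]$. By (\ref{eq:dissipation}) and (\ref{eq:budget}), the busy times have total measure at most
$$\tau=\frac{7}{2\mu^2\min_{h\leq r\leq R-h}r\phi(r)}.$$

Write $v(z)=\frac1n\sum_{j'}\phi(x_{j'}-z)$. For almost every $t$, and a pair $i,j$ attaining the maximum that defines $d$,
$$\dot d\leq v(x_i)-v(x_j)+2\bar u.$$
This is always at most $Ld+2\bar u$. Now suppose that $t$ is not busy, and let $i\in G_k$ and $z\in[x_j,x_i]$. Then $|z-X_k|\leq2h$, so the distance from $z$ to any agent is either less than $6h$ or more than $R-6h$. All members of $G_k$ are of the first kind. Thus $v'(z)\leq-\mu\phi'(0)/2+\lambda=-\lambda$, and $\dot d\leq-\lambda d+2\bar u$. Gr\"onwall's inequality gives
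$$d(t)\leq e^{(L+\lambda)\tau}\left(e^{-\lambda t}d(0)+2\bar u/\lambda\right).$$
If $d(0)+\bar u\leq h_0$ for a small enough constant $h_0$, the right-hand side is less than $h$, and by continuity the estimate holds on all of $[0,T]$. If $d(0)+\bar u>h_0$, the first claim follows from $d\leq2$.
\end{proof}

We now apply Proposition \ref{prop:conservation} with $\bar d=C(d(0)+\eps)$. Replacing $S$ by $R$ changes the projection by at most $2K\bar d$ in each entry. Consequently, under (\ref{eq:budget}),
\begin{equation}\label{eq:speed}
\|\xi(X(t))-\xi(X(0))\|_\infty\leq\eps t+C(d(0)+\eps),\qquad 0\leq t\leq T.
\end{equation}
In particular, if consensus at $x_d$ holds at a time $T\leq3/\eps$, then
\begin{equation}\label{eq:lower}
\eps T\geq\|\xi(X(0))-x_d\|_\infty-C(d(0)+\eps).
\end{equation}
Here and below, a scalar added to a vector is added to each entry.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
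For (a), we may assume that consensus is reached at a time $T\leq V/\eps\leq2/\eps$. Partition the agents into their initial camps. Then $d(0)=0$ and $\xi(X(0))=\xi^0$, and (\ref{eq:lower}) gives the claim.

For (c), let $\Delta(t)=\max_i|x_i(t)-x_i(0)|$. An agent attaining this maximum is pulled backwards, if at all, by the members of their own camp. Every other agent is at distance at least $R-2\Delta$ from them. Hence $\dot\Delta\leq\eps+b_2R(2\Delta)^p$ almost everywhere. Since $K\geq2$, consensus requires $\Delta\geq R/2\geq R\eps^{1/p}/2$. Below the latter level we have $\dot\Delta\leq C\eps$, which proves (c).
\end{proof}

\section{Upper bound}\label{sec:upper}

We return to the setting of Theorem \ref{thm:main}. The liar now tells the same lie to all members of a camp, so that (\ref{eq:model}) becomes
$$\dot X=F(X)+u,\qquad F_k(X)=\sum_lm_l\phi(X_l-X_k).$$
Any Lipschitz path starting at $a$, with $|X_k|\leq1-r_*$ and $\|\dot X-F(X)\|_\infty\leq\eps$, can be realised by lying.

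\subsection{Collapse of a chain}

The chain $Rq$ is an equilibrium with mean zero and all gaps equal to $R$. We show that there are states arbitrarily close to it from which the population reaches consensus unaided. To find them, we start near consensus and run the dynamics backwards.

\begin{proposition}\label{prop:chain}
Let $K\geq2$, and let $Z$ solve $\dot Z=-F(Z)$ with $Z(0)=Rq/(2K)$. For all $s>0$, the entries of $Z(s)$ lie in $[Rq_1,Rq_K]$, and
$$\|Z(s)-Rq\|_\infty\leq C_0s^{-1/(p-1)}.$$
\end{proposition}

\begin{proof}
The weighted mean of $Z$ remains zero, and the gaps $g_k=Z_{k+1}-Z_k$ remain positive by uniqueness. Since $\phi(r)\leq L\max(R-r,0)$ for $r\geq0$, as long as $g_k\leq R$ we have
$$\dot g_k=F_k-F_{k+1}\leq\sum_{l>k}m_l\phi(Z_l-Z_k)+\sum_{l\leq k}m_l\phi(Z_{k+1}-Z_l)\leq L(R-g_k).$$
Therefore $g_k<R$ for all time. It follows that $Z_K=\sum_lm_l(Z_K-Z_l)\leq Rq_K$, and similarly $Z_1\geq Rq_1$.

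Next we bound the gaps from below. The path $t\mapsto w+Z(s-t)$, $0\leq t\leq s$, is an uncontrolled solution of (\ref{eq:model}). It stays in $\I$, because
\begin{equation}\label{eq:inside}
a_1\leq w+Rq_1\leq w+Rq_K\leq a_K.
\end{equation}
If we unite $G_k$ and $G_{k+1}$ into one group, the overlap is $g_k$. Proposition \ref{prop:cohesion} with $\bar u=0$ then gives $R/(2K)=g_k(0)\leq Cg_k(s)$.

Finally, set $\sigma=\max_k(R-g_k)$ and
$$D=\sum_{k<l}m_km_l\left(R^2(l-k)^2-(Z_l-Z_k)^2\right).$$
Every term is positive, and $\mu^2R\sigma\leq D\leq2K^2R\sigma$. As $D$ is a constant minus $\sum_km_kZ_k^2$, the calculation in (\ref{eq:dissipation}) and the bound (\ref{eq:kernel}) give
$$\dot D=-\sum_{k,l}m_km_l(Z_l-Z_k)\phi(Z_l-Z_k)\leq-2\mu^2b_1\Big(\min_kg_k\Big)^2\sigma^p\leq-D^p/C.$$
Hence $\sigma\leq Cs^{-1/(p-1)}$. Both $Z$ and $Rq$ have mean zero, so $\|Z-Rq\|_\infty\leq K\sigma$.
\end{proof}

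\subsection{The strategy}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
If $K=1$, the liar moves the single camp to $x_d$ in time $V/\eps$. Suppose that $K\geq2$. Given $s>0$, put $\delta=C_0s^{-1/(p-1)}$. We require
\begin{equation}\label{eq:smallforce}
b_2R(2\delta)^p\leq\eps/2,
\end{equation}
which is equivalent to $s\geq s_0:=C_1\eps^{-(1-1/p)}$ for a constant $C_1$.

\emph{Step 1: line up the camps.} Move along the segment from $a$ to $w+Rq$. All gaps remain at least $R$, so $F=0$. Camp $k$ travels a distance $|w-\xi^0_k|\leq E/2$, so this can be done in time $E/(2\eps)$.

\emph{Step 2: nudge.} Move along the segment from $w+Rq$ to $w+Z(s)$. Distinct camps remain at least $R-2\delta$ apart, so $\|F\|_\infty\leq\eps/2$ by (\ref{eq:smallforce}). The segment can therefore be covered in time $2\delta/\eps$.

\emph{Step 3: wait.} Set $u=0$, by showing each agent their own opinion. After time $s$ the state is $w+Z(0)$, whose width $X_K-X_1$ is less than $R/2$. On $[0,R/2]$ we have $\phi(r)\geq\gamma r$, where $\gamma=b_1(R/2)^p$. From then on,
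$$\frac d{dt}(X_K-X_1)\leq-\gamma\sum_lm_l(X_K-X_l)-\gamma\sum_lm_l(X_l-X_1)=-\gamma(X_K-X_1).$$
After a further time $s_1=\gamma^{-1}\log((1+L)/\eps)$, the width is at most $\eps/(1+L)$.

\emph{Step 4: complete the consensus.} Move every camp linearly to the mean opinion in unit time. This is admissible, since $|\dot X_k|$ is at most the width at the start of this step and $|F_k|$ is at most $L$ times that width.

\emph{Step 5: transport.} Move the consensus from $w$ to $x_d$ in time $|w-x_d|/\eps$.

By (\ref{eq:inside}) and Proposition \ref{prop:chain}, all opinions stay in $\J$. The total time is
$$\frac V\eps+\frac{2\delta}\eps+s+s_1+1.$$
The choice $s=s_0$ gives $\delta=C\eps^{1/p}$ and proves (a).

For (b), let $\theta=\min(|x_d-w|,R-r_*)$ and $s=\theta/(2\eps)$. For small $\eps$ we have $s\geq\max(s_0,s_1)$, so Step 3 lasts at most $\theta/\eps$. During this step, apply the common control $u_k=\eps\sgn(x_d-w)$ instead of zero. This translates the solution by at most $\theta$ without changing its shape, so $|X_k|\leq1-r_*$ still holds. Step 5 is shortened by exactly the duration of Step 3. The total time is now $V/\eps+2\delta/\eps+1$, with $\delta=C_0(2\eps/\theta)^{1/(p-1)}$. This proves (b) for small $\eps$. The remaining values are covered by (a) after enlarging $C'$.
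\end{proof}

\section{Comparison with other strategies}\label{sec:compare}

In this section we keep the assumptions of Theorem \ref{thm:main}.

\subsection{Greedy control}

The unregularised instantaneous control of \cite[Section 3.1]{GGW} moves each agent towards the goal as fast as possible. Accordingly, we call a solution \emph{greedy} if $u_i=-\eps\sgn(x_i-x_d)$ for almost every time at which $x_i\neq x_d$.

\begin{proposition}\label{prop:greedy}
No greedy solution reaches consensus at $x_d$ before time $(\max_k|a_k-x_d|-R)/\eps$.
\end{proposition}

\begin{proof}
By reflection, we may assume that the maximum is $a_K-x_d>R$. Let $\ell(t)=a_K-\eps t$, and consider times at which $\ell-R>x_d$. Let $\Delta(t)$ be the largest of the numbers $|x_i-\ell|$ for $i\in G_K$ and $x_i-\ell+R$ for $i\notin G_K$. Then $\Delta(0)=0$.

While $\Delta<R/2$, an agent $i$ attaining the maximum has $x_i\geq\ell-R>x_d$, so $u_i=\dot\ell$. Distances within $G_K$ are at most $2\Delta$, and distances from $G_K$ to other agents are at least $R-2\Delta$. In both cases $|\phi|\leq2L\Delta$. If $i\notin G_K$, then $i$ is rightmost among the agents outside $G_K$, and these can only pull $i$ to the left. Thus $\dot\Delta\leq2L\Delta$ almost everywhere, and $\Delta$ stays zero. Camp $K$ therefore follows $\ell(t)$ until it reaches $x_d+R$.
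\end{proof}

For example, take $K$ equal camps with spacing $g\geq R$, centred at $x_d$. Then $V=(K-1)(g-R)/2$, while a greedy liar needs $\eps T\geq V+(K-3)R/2$. The contrast is greatest when $g=R$ and $K\geq4$. For a single liar and $p=2$, the minimal time is then of order $\sqrt N$, and greedy lying takes a time at least of order $N$.

\subsection{Early mergers}

Another natural plan is to unite the camps a few at a time. The next result shows that a single merger before the lining-up time $E/(2\eps)$, less a constant, already causes a delay of order $1/\eps$.

\begin{proposition}\label{prop:early}
There are constants $\eta,C$ with the following property. Suppose that consensus at $x_d$ is reached at time $T$, and that the means of two neighbouring initial camps satisfy $|X_{j+1}(t)-X_j(t)|\leq\eta$ at some time $t\leq T$ with $t<E/(2\eps)-C$. Then
$$T\geq\frac{V+\mu^2R/2}{\eps}-C.$$
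\end{proposition}

\begin{proof}
We may assume $\eps T\leq3$, and we take $\eta<R$. Write $\xi=\xi(X(t))$. By (\ref{eq:speed}),
\begin{equation}\label{eq:early}
\|\xi-\xi^0\|_\infty\leq\eps(t+C)<E/2,
\end{equation}
so $\xi$ is not constant. Its last block is $\{k,\dots,K\}$ for some $k\geq2$. Lemma \ref{lem:iso}(ii) gives $X_k-X_{k-1}>R$, and hence $k\neq j+1$.

Form a new partition by uniting $G_j$ and $G_{j+1}$, and let $\xi'$ be the analogue of $\xi$ for this partition. Put $\chi_l=1$ for $l>j$ and $\chi_l=0$ otherwise, and let $\bar\chi=\sum_lm_l\chi_l\in[\mu,1-\mu]$. The members of $G_l$ now have centred rank $q_l-(\chi_l-\bar\chi)$. The weighted mean of $\chi_l-\bar\chi$ over $l\geq k$ equals $1-\bar\chi$ if $k>j+1$, and is at least $\bar\chi/(1-\mu)-\bar\chi$ if $k\leq j$. In both cases it is at least $\mu^2$.

As $k\neq j+1$, the set $G_k\cup\dots\cup G_K$ is a union of final groups of the new partition. Lemma \ref{lem:iso}(i) and (iii) therefore give $\max\xi'\geq\xi_K+\mu^2R$. By reflection, $\min\xi'\leq\xi_1-\mu^2R$. Together with (\ref{eq:early}), this yields
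$$\|\xi'-x_d\|_\infty\geq\|\xi-x_d\|_\infty+\mu^2R\geq V+\mu^2R-\eps(t+C).$$
By Proposition \ref{prop:cohesion}, the new partition has overlap at most $\eta+2d(t)\leq\eta+C\eps$ at time $t$. Applying (\ref{eq:lower}) from that time gives $\eps T\geq V+\mu^2R-C(\eta+\eps)$. It remains to choose $\eta$ with $C\eta\leq\mu^2R/2$.
\end{proof}

When $x_d=w$ and $V>0$, we have $E/2=V$. In that case every asymptotically optimal liar keeps neighbouring camps apart for all but a vanishing fraction of the process.

\section{Extensions}\label{sec:ext}

\subsection{Unpolarised initial opinions}

Suppose now that the liar is present before the camps have formed. For a fixed initial distribution with finitely many values, this brings no advantage at leading order.

\begin{theorem}\label{thm:general}
Fix $x_d\in\J$ and a finitely supported probability measure $f_0$ on $\J$, and consider populations with initial empirical measure $f_0$. The uncontrolled solution converges to a polarised state. If $V$ is computed from that state, then $\eps T^*\to V$ as $\eps\to0$, uniformly in $n$.
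\end{theorem}

This covers any fixed initial state in $\J^n$ as $\rho\to0$, and also a single liar with fixed $f_0$ as $N\to\infty$.

\begin{proof}
Constants in this proof may depend on $f_0$. Label the agents in increasing order. The uncontrolled dynamics preserve this order, and each tail sum $\sum_{i\geq i_0}x_i$ is bounded and non-increasing. Hence $x(t)$ converges to an equilibrium $x^\infty\in\J^n$, which is polarised. Partition the agents according to its camps, with opinions $a_k$, and let $\mu$ be the smallest mass.

We first show that the convergence is exponential. Since $d(t)\to0$, Proposition \ref{prop:cohesion} gives $d(t)\leq Ce^{-\lambda t}$. Applying Proposition \ref{prop:conservation} on $[t,\infty)$ with $S=R+2Ce^{-\lambda t}$, we obtain
$$\Pi(X(t)-Sq)=\Pi(a-Sq)=a-Rq+O(e^{-\lambda t}).$$
The monotonicity of the tail sums and Lemma \ref{lem:iso}(iii) now give
$$0\leq\sum_{l\geq k}m_l(X_l(t)-a_l)\leq Ce^{-\lambda t},\qquad k=1,\dots,K.$$
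It follows that $\|x(t)-x^\infty\|_\infty\leq Ce^{-\lambda t}$.

For the upper bound, the liar sets $u=0$ for a time $O(\log(1/\eps))$, until $\|x-x^\infty\|_\infty\leq\eps/(1+2L)$. The interaction term in (\ref{eq:model}) is $2L$-Lipschitz in the maximum norm and vanishes at $x^\infty$. The liar can therefore move linearly to $x^\infty$ in unit time, and Theorem \ref{thm:main} gives $\limsup\eps T^*\leq V$.

For the lower bound, fix $t$. At that time, every controlled solution is within $\eps te^{2Lt}$ of the uncontrolled one. Suppose that it reaches consensus at a time $T\leq2/\eps$, and maintain consensus until $T+t$. Then (\ref{eq:lower}), applied on $[t,T+t]$, gives
$$\eps T\geq V-C\left(e^{-\lambda t}+\eps te^{2Lt}+\eps\right).$$
The same inequality is trivial for $T>2/\eps$. Let $\eps\to0$ and then $t\to\infty$. No constant depends on $n$.
\end{proof}

\subsection{Sparse control}

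The problem of a liar who can lie to at most $N_L$ people is left open in \cite[Section 3.6]{GGW}. We treat a time-optimal version in which at most $N_L\in\{1,\dots,n\}$ of the $u_i$ are non-zero at each instant. The audience may change over time. Those outside it receive no influence, which differs from being told the truth. Let $\beta=N_L/n$, let $T^*_\beta$ be the corresponding minimal time, and define
$$\|z\|_{(\beta)}=\max\Big\{\max_k|z_k|,\ \frac1\beta\sum_km_k|z_k|\Big\},\qquad V_\beta=\|\xi^0-x_d\|_{(\beta)}.$$

\begin{theorem}\label{thm:sparse}
In addition to the assumptions of Theorem \ref{thm:main}, suppose that $x_d+Rq_k\in\J$ for all $k$. Then
$$\frac{V_\beta}{\eps}-\frac C\beta\leq T^*_\beta\leq\frac{V_\beta}\eps+C(\beta\eps)^{-(1-1/p)}.$$
\end{theorem}

\begin{proof}
For the lower bound, suppose that consensus holds at a time $T\leq V_\beta/\eps\leq2/(\beta\eps)$. Since $\frac1n\sum_i|u_i|\leq\beta\eps$, condition (\ref{eq:budget}) holds, and we may take $\bar d=C\eps$ in Proposition \ref{prop:conservation}. Averaging over blocks increases neither the maximum nor the mean of absolute values. Hence $\Pi(X-Sq)$ has speed at most $\eps$ in the norm $\|\cdot\|_{(\beta)}$. In this norm it starts within $C\eps/\beta$ of $\xi^0$, and it ends at $x_d$. This gives the lower bound.

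For the upper bound, we first allow all controls in the polytope
$$U=\Big\{u\in\mathbb R^n:\ |u_i|\leq\eps,\ \sum_i|u_i|\leq N_L\eps\Big\}.$$
The segment from $a$ to $x_d+Rq$ can then be covered in time $V_\beta/\eps$. As $U$ contains $[-\beta\eps,\beta\eps]^n$, we can follow this with Steps 2--4 of Section \ref{sec:upper}, replacing $w$ by $x_d$ and $\eps$ by $\beta\eps$. This reaches consensus within the claimed time, along a path in $\J^n$.

The vertices of $U$ have exactly $N_L$ non-zero entries, so $U$ is the convex hull of the permitted controls. We use the Filippov--Wa\.zewski theorem \cite[Chapter 2]{AC}: for a Lipschitz differential inclusion with compact values on a finite time interval, every solution of the convexified inclusion is a uniform limit of solutions of the original one with the same initial state. Permitted controls therefore come arbitrarily close to consensus in the same time, while keeping $|x_i|\leq1-r_*$.

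To finish exactly, divide a short time $t_0\leq1$ into $n$ equal slots. In slot $i$, apply a constant control $v_i$ to agent $i$ alone. The final state is a $C^1$ function of the starting state and of $v$. At consensus and $v=0$, its derivative with respect to $v$ is $(t_0/n)(\mathrm{Id}+O(t_0))$, which is invertible for small $t_0$. By the implicit function theorem, every state close enough to consensus at $x_d$ is steered exactly there by some small $v$. The additional time is absorbed in the error term.
\end{proof}

In particular, when $V>0$, the liar loses nothing in the leading term if and only if $\beta\geq\sum_km_k|\xi^0_k-x_d|/V$.

\section{Conclusion}\label{sec:conclusion}

For kernels satisfying (\ref{eq:kernel}), and large camps and a goal lying away from the boundary, the leading term of the minimal consensus time is set by the distance from the initial state to a chain with spacing $R$ and mean $x_d$. The population can be made to collapse this chain by itself, and the conservation law shows that it cannot be made to do more. The shape of the kernel enters the leading term only through its radius $R$ and its greatest pull $c$.

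Our strategy assumes that the liar knows the state and the kernel exactly, and we have not studied its sensitivity to noise. Three further cases remain open. The first is the sharp cut-off kernel, to which neither Proposition \ref{prop:cohesion} nor Proposition \ref{prop:chain} applies. The second is a large population sampled from a density, where the liar might keep a few agents between the emerging camps to serve as bridges. The third is a liar who must show the same opinion to everyone. Our lower bounds still hold for such a liar, but the camps can no longer be moved independently, and it would be interesting to know how much time this costs.

\begin{thebibliography}{99}
\bibitem{HK} R.~Hegselmann and U.~Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. \emph{J. Artif. Soc. Soc. Simul.}, 5(3), 2002.
\bibitem{BHT} V.~D.~Blondel, J.~M.~Hendrickx and J.~N.~Tsitsiklis. Continuous-time average-preserving opinion dynamics with opinion-dependent communications. \emph{SIAM J. Control Optim.}, 48, 2010. arXiv:0907.4662.
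\bibitem{MT} S.~Motsch and E.~Tadmor. Heterophilious dynamics enhances consensus. \emph{SIAM Review}, 56(4):577--621, 2014.
\bibitem{GGW} S.~Glendinning, S.~N.~Gomes and M.-T.~Wolfram. What is the optimal way to lie? From microscopic to kinetic descriptions of consensus control. arXiv:2512.11617, 2025.
\bibitem{campaign} R.~Hegselmann, S.~K\"onig, S.~Kurz, C.~Niemann and J.~Rambau. Optimal opinion control: the campaign problem. arXiv:1410.8419, 2014.
\bibitem{Kurz} S.~Kurz. Optimal control of the convergence time in the Hegselmann--Krause dynamics. arXiv:1411.4814, 2014.
\bibitem{WCB} S.~Wongkaew, M.~Caponigro and A.~Borz\`i. On the control through leadership of the Hegselmann--Krause opinion formation model. \emph{Math. Models Methods Appl. Sci.}, 25, 2015.
\bibitem{DMJ} F.~Dietrich, S.~Martin and M.~Jungers. Control via leadership of opinion dynamics with state and time-dependent interactions. \emph{IEEE Trans. Automat. Control}, 63, 2018.
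\bibitem{PP} A.~Paolucci and C.~Pignotti. On the control of the Hegselmann--Krause model with leadership and time delay. arXiv:2105.14248, 2021.
\bibitem{AHP} G.~Albi, M.~Herty and L.~Pareschi. Kinetic description of optimal control problems and applications to opinion consensus. arXiv:1401.7798, 2014.
\bibitem{NGW} A.~Nugent, S.~N.~Gomes and M.-T.~Wolfram. Steering opinion dynamics through control of social networks. \emph{Chaos}, 34(7), 2024.
\bibitem{EGN} L.~Estrada, S.~Glendinning and A.~Nugent. Speaking of opinions: comparing approaches to modelling opinion manipulation. arXiv:2601.07619, 2026.
\bibitem{RWD} T.~Robertson, F.~T.~Wright and R.~L.~Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.
\bibitem{NS} L.~Natile and G.~Savar\'e. A Wasserstein approach to the one-dimensional sticky particle system. \emph{SIAM J. Math. Anal.}, 41, 2009.
\bibitem{Galtung} S.~T.~Galtung. The sticky particle dynamics of the 1D pressureless Euler-alignment system as a gradient flow. arXiv:2403.19020, 2024.
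\bibitem{GTV} R.~Genesio, M.~Tartaglia and A.~Vicino. On the estimation of asymptotic stability regions: state of the art and new proposals. \emph{IEEE Trans. Automat. Control}, 30, 1985.
\bibitem{HW} P.~Hegarty and E.~Wedin. The Hegselmann--Krause dynamics for equally spaced agents. arXiv:1406.0819, 2014.
\bibitem{PR} B.~Piccoli and F.~Rossi. Generalized solutions to bounded-confidence models. arXiv:2012.00755, 2020.
\bibitem{AC} J.-P.~Aubin and A.~Cellina. \emph{Differential Inclusions}. Springer, 1984.
\end{thebibliography}

\end{document}
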